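# If an Agent Gets One Trajectory, How Much Must It Remember?

Claude

*Autonomous unpublished manuscript*

## Abstract

In exploration and multi-objective control, an agent is often scored by a concave function of the frequencies realized along a single trajectory. Optimal policies for such objectives depend on the history. However, it has been unclear how much simpler policies lose, or how much memory is needed to recover the loss. We determine both for communicating MDPs with $S$ states, diameter $D$ and a sufficiently long horizon $T$. For Lipschitz utilities, we show (1) that stationary policies lose $\Theta((D\min\{S,D\}/T)^{1/3})$ in the worst case, (2) that a clock or one bit of memory reduces the loss to $\Theta((D/T)^{1/3})$, and (3) that $S$ bits do no better. Improving the exponent takes $\Omega(S\log(T/D))$ bits, about the size of a table of visit counts. For smooth utilities the exponent is $1/2$. For maximum state entropy exploration, Markov policies lose $\sqrt{SD/T}$ up to a logarithmic factor.

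## 1 Introduction

Convex reinforcement learning (RL) maximizes a concave function of visitation frequencies. It includes maximum entropy exploration [10], multi-objective control [5] and active estimation [16]. When the function is applied to the *expected* frequencies, Markov policies suffice. An agent that is deployed once, however, is judged by the frequencies that actually occur.

This distinction changes which policies are optimal. Mutti, De Santi and Restelli [11] showed that Markov policies can be strictly suboptimal for the entropy of a single trajectory, and that finding the best history-dependent policy is NP-hard. As a middle ground, they suggested policies that keep a short window or a compact summary of the history. Stationary policies also fail for global concave rewards [5], and Markov policies lose a constant factor for max@$k$ objectives [14].

These results establish that memory helps. To our knowledge, they leave open the size of the benefit, even for policies with no memory at all. We ask: *how much utility does an agent lose if it can remember only $B$ bits?*

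The answer has three stages. A stationary policy pays for its inability to travel in a consistent direction. One bit removes this cost. A second cost, caused by noise in the environment, then persists at the same order through the next $S$ bits. Its exponent improves only when the agent has about enough memory to count its visits to every state.

## 2 Preliminaries

An MDP has at most $S$ states, finitely many actions, a known kernel $P$ and a start state $o$. Its diameter is at most $D$: for every state $s$, some stationary policy $g_s$ reaches $s$ from anywhere in at most $D$ expected steps. Features $\phi(s,a)$ lie in the unit ball of a Euclidean space. The value of a policy is

$$V(\pi)=\mathbb E_\pi F(Z),\qquad Z=\frac1T\sum_{t<T}\phi(s_t,a_t),$$

and $V^*$ is its maximum over all history-dependent policies.

The utility $F$ is concave and 1-Lipschitz on the whole space. We write $p=1$ for this class and $p=2$ for the subclass with 1-Lipschitz gradient. Put $\kappa=p/(p+2)$, so $\kappa$ is $1/3$ or $1/2$. The letters $c,C$ denote positive absolute constants, which we have not optimized.

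A **$B$-bit controller** has a memory $M_t$ with $2^B$ values and a fixed initial value. It draws $(a_t,M_{t+1})$ from a distribution determined by $(s_t,M_t)$. It is **clocked** if that distribution may also depend on $t$. For $B=0$, unclocked controllers are the stationary policies and clocked controllers are the Markov policies. Controllers may be tailored to the instance and to $T$.

A measure $\mu$ on state-action pairs is *balanced* if $\sum_a\mu(s',a)=\sum_{s,a}\mu(s,a)P(s'\mid s,a)$ for all $s'$. Let $\mu^*$ maximize $F(\mathbb E_\mu\phi)$ over balanced distributions. Write $m^*$ for its state marginal, $z^*$ for its mean feature, and $\pi^*(a\mid s)=\mu^*(s,a)/m^*(s)$.

We use two standard facts. First, for a given initial distribution, some Markov policy reproduces the state-action marginals of any policy at every time, and some stationary policy reproduces its discounted occupancy [1, 7]. Second, Khintchine's inequality [15] gives $\mathbb E|\sum_j\pm b_j|\ge(\sum_jb_j^2/2)^{1/2}$ for independent fair signs.

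Earlier work offers three ways to compare simple policies with $V^*$, each with a limitation.

**Many trials.** Mutti et al. [12] bound the error from optimizing expected frequencies. Their bound decays with the number of independent trajectories and gives no rate for a single one.

**Mixing assumptions.** Tarbouriech and Lazaric [16] bound the loss of a stationary policy through spectral gaps, assuming that every policy is ergodic and reversible. They observe that the asymptotically optimal policy can mix arbitrarily slowly, and propose a heuristic remedy. We assume only a finite diameter.

**Infinite horizons.** For multiple mean-payoff objectives, Brázdil et al. [2] show that memoryless policies can approximate almost-sure targets whose exact attainment needs infinite memory. Cheung [5] gives an instance where every fixed stationary policy has constant asymptotic loss. Neither result gives the best loss at horizon $T$.

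## 3 What Is Memory Good For?

Consider a robot that must divide its time equally between two rooms joined by a long corridor. Halfway along the corridor, a stationary policy cannot tell which room it came from, so it diffuses. One bit recording its direction avoids this.

Now suppose that there are many rooms, and that the robot is occasionally carried to a random one. It could undo every displacement, which is expensive. It could also let the displacements mostly cancel and correct only what remains. The second plan requires a record for every room.

**Definition 3.1.** The *price* of a policy class $\Pi$ is the supremum of $V^*-\sup_{\pi\in\Pi}V(\pi)$ over all instances with parameters $S,D,T,p$.

**Theorem 3.2.** Let $S,D\ge C$ and $p\in\{1,2\}$.

(a) If $T\ge CD\min\{S,D\}$, stationary policies have price $\Theta\big((D\min\{S,D\}/T)^\kappa\big)$.

(b) If $T\ge CD$, Markov policies have price $\Theta((D/T)^\kappa)$.

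(c) If $1\le B\le S$ and $T\ge CDB^4$, then $B$-bit controllers, clocked or not, have price $\Theta((D/T)^\kappa)$.

(d) Let $0<\alpha\le1/2$ and $T/D\ge\max\{CS^8,C^{1/\alpha}\}$. If $B\le c\alpha S\log(T/D)$, clocked $B$-bit controllers have price greater than $(D/T)^{\kappa+\alpha}$, even for features that depend only on the state. For such features, $S\lceil\log_2(T+1)\rceil$ bits give price zero.

Shannon entropy is not Lipschitz, so we treat it separately.

**Theorem 3.3.** Let the utility be the entropy of the empirical state distribution. For $S,D\ge C$, $T\ge CDS^5$ and $0\le B\le S$, the price of clocked $B$-bit controllers lies between

$$c\sqrt{SD/T}\qquad\text{and}\qquad C\sqrt{SD/T}\,\log(T/D).$$

Section 4 proves part (a) and the upper bounds in (b) and (c). Section 5 and Appendix B prove the rest.

## 4 Stationary Policies and the First Bit

Our upper bounds trade bias against variance. Write $\operatorname{Var}Y=\mathbb E\|Y-\mathbb EY\|^2$. We will use that

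$$\varepsilon=(\Delta/T)^\kappa\le1\quad\Longrightarrow\quad \Delta/(\varepsilon T)=\varepsilon^{2/p}\le\varepsilon. \tag{1}$$

**Lemma 4.1.** Let $\varepsilon\ge D/T$. Suppose that under $\pi$ there is a random vector $Z'$ with

$$\mathbb E\|Z-Z'\|=O(\varepsilon),\qquad\|\mathbb EZ'-z^*\|=O(\varepsilon),\qquad\operatorname{Var}Z'=O(\varepsilon^{2/p}).$$

Then $V^*-V(\pi)=O(\varepsilon)$.

*Proof.* Run any policy for $T$ steps and then return to $o$ using $g_o$. The expected counts form a balanced measure of mass at most $T+D$. After normalization, its mean feature is within $2D/T$ of $\mathbb EZ$. Jensen's inequality gives $V^*\le F(z^*)+2D/T$, a bound due to Cheung [5]. For either class of utilities, $\mathbb EF(Z')\ge F(\mathbb EZ')-(\operatorname{Var}Z')^{p/2}$. The Lipschitz property finishes the proof. ∎

### 4.1 Building a Stationary Policy

Draw $\bar s\sim m^*$, travel from $o$ to $\bar s$ using $g_{\bar s}$, and return using $g_o$. Let $\nu$ be the expected state-action counts of this round trip. It is balanced and has mass at most $2D$. For $0<\varepsilon\le1$, define the distribution

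$$\mu\ \propto\ \mu^*+\frac{\varepsilon}{2D}\nu .$$

Let $m$ be its state marginal, and play $\pi(a\mid s)=\mu(s,a)/m(s)$. The support of $m$ contains $o$ and is closed under $\pi$. On this support, the induced chain $Q$ has stationary distribution $m$ and Dirichlet form

$$\mathcal E(f)=\tfrac12\sum_{s,s'}m(s)Q(s,s')(f(s')-f(s))^2=\mathbb E_m[f\,(f-Qf)].$$

**Lemma 4.2.** Let $\tau=36D\min\{S,D\}/\varepsilon$. Every $f$ satisfies $\mathbb E_m(f-f(o))^2\le\tau\mathcal E(f)$.

The proof is in Appendix A.1. For undirected graphs, Olesker-Taylor and Zanetti [13] showed that an $\varepsilon$-perturbation of the target distribution permits relaxation time $O(D^2/\varepsilon)$. Lemma 4.2 extends this to directed, stochastic dynamics, adds the bound $SD/\varepsilon$, and controls the start state.

**Proposition 4.3.** With $\varepsilon=(D\min\{S,D\}/T)^\kappa\le1$, this policy loses $O(\varepsilon)$.

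*Proof.* The chain has no transient states, since $m$ is positive. It is irreducible, since the indicator of a closed class avoiding $o$ would violate Lemma 4.2.

We first handle the start state. Let $\theta$ be an independent geometric time on $\{0,1,\dots\}$ with mean $\tau$, and let $h$ be the density of $s_\theta$ relative to $m$. Then

$$(1+\tau)m(s)h(s)=\mathbf 1\{s=o\}+\tau\sum_{s'}m(s')h(s')Q(s',s).$$

For $s\ne o$ this gives $h(s)\le\frac{\tau}{1+\tau}\max h$, so the maximum is at $o$. Multiplying by $h(s)$ and summing gives $\mathbb E_mh^2+\tau\mathcal E(h)=h(o)$. Since $\mathbb E_mh=1$,

$$(h(o)-1)^2\le\mathbb E_m(h-h(o))^2\le\tau\mathcal E(h)\le h(o)-1.$$

Thus $h\le2$. From time $\theta$ onward, the law of the trajectory is at most twice the stationary law.

Next, let $z=\mathbb E_\mu\phi$, so that $\|z-z^*\|\le2\varepsilon$. Solve the Poisson equation $w-Qw=\mathbb E_\pi[\phi\mid s]-z$ with $w(o)=0$. The right side has $L^2(m)$ norm at most one. Summing Lemma 4.2 over coordinates gives

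$$\mathcal E(w)\le\|w\|_{L^2(m)}\le\sqrt{\tau\mathcal E(w)}.$$

Hence $\mathcal E(w)$ and $\|w\|_{L^2(m)}$ are both at most $\tau$.

The vectors $\phi(s_t,a_t)-z+w(s_{t+1})-w(s_t)$ are martingale differences. In stationarity their second moments are at most $2+4\mathcal E(w)\le5\tau$. Let $Z'$ average the features over times $\theta,\dots,\theta+T-1$. Telescoping yields

$$\|\mathbb EZ'-z\|\le\frac{4\tau}T,\qquad \mathbb E\|Z'-z\|^2\le\frac{2(\sqrt{5\tau T}+2\tau)^2}{T^2}.$$

Also $\|Z-Z'\|\le2\theta/T$. Apply (1) and Lemma 4.1. ∎

### 4.2 Adding a Bit or a Clock

Auxiliary state is known to speed up Markov chains [4, 8]. Here a single bit removes the factor $\min\{S,D\}$ in every MDP.

**Proposition 4.4.** Let $\varepsilon=(D/T)^\kappa\le1$. Some unclocked one-bit controller loses $O(\varepsilon)$, and so does some Markov policy.

*Proof.* Put $\ell=\lceil D/\varepsilon\rceil$. The *reference policy* travels to $\bar s\sim m^*$ and then follows $\pi^*$. Its first $t$ steps after arrival have expected feature sum $tz^*$. So from any start, and for any $t$,

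$$\Big\|\mathbb E\sum_{u<t}\phi(s_u,a_u)-tz^*\Big\|\le2D. \tag{2}$$

*One bit.* The controller alternates between working and returning. It starts working at $o$ and stops with probability $1/\ell$ after each step. While working, it uses a stationary policy with the same $(1-1/\ell)$-discounted occupancy as the reference policy. It then returns to $o$ using $g_o$.

The cycles are i.i.d., with lengths $\Lambda_j$ and feature sums $X_j$. The return time has second moment at most $2D^2$, so $\mathbb E\Lambda_1\ge\ell$ and $\mathbb E\Lambda_1^2\le8\ell^2$. By (2), $z=\mathbb EX_1/\mathbb E\Lambda_1$ is within $4D/\ell$ of $z^*$.

Let $N$ count the cycles begun before $T$, and set $Z'=z+T^{-1}\sum_{j\le N}(X_j-\Lambda_jz)$. The last cycle overshoots $T$ by at most $\ell+D$ in expectation. Therefore $\mathbb E\|Z-Z'\|\le4\ell/T$. Wald's identities give $\mathbb EN\le T/\ell+2$, $\mathbb EZ'=z$ and $\operatorname{Var}Z'=O(\ell/T)$. Lemma 4.1 applies.

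*A clock.* We construct a random Markov policy; some realization is at least as good as the average. Run $N=\lceil T/\ell\rceil$ cycles, each with two phases:

1. Follow $g_o$ for a geometric time on $\{0,1,\dots\}$ with mean $D$. These times are independent and drawn in advance.
2. For $\ell$ steps, follow a Markov policy with the marginals of the reference policy. Choose it for the state distribution at the start of this phase, averaged over the geometric times.

Once the times are fixed, this is a Markov policy.

From any state, phase 1 reaches $o$ with probability at least $(D/(D+1))^D\ge1/e$, by Jensen's inequality. On that event its final state has a fixed law, because the geometric time is memoryless. Each cycle thus contracts total variation by a factor $1-1/e$. If $X_j$ is the feature sum in phase 2 of cycle $j$, then for $j'>j$,

$$\big\|\mathbb E[X_{j'}\mid\text{first }j\text{ cycles}]-\mathbb EX_{j'}\big\|\le2\ell(1-1/e)^{j'-j}. \tag{3}$$

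So $Z'=\sum_jX_j/(N\ell)$ has variance $O(1/N)$. By (2), its mean is within $2D/\ell$ of $z^*$. Finally, $\|Z-Z'\|\le2(\ell+R)/T$, where the total time $R$ in phase 1 has mean $ND$. Lemma 4.1 applies again. ∎

### 4.3 A Simple Example

We lengthen the three-state example of [16]. Let $n=\min\{S,\lfloor D/2\rfloor\}$. The states form a path $1,\dots,n$, with $o=1$. Actions *left* and *right* move to the indicated neighbor, if it exists, with probability $n/D$. Otherwise the state is unchanged. The diameter is at most $D$.

Let $x$ be the fraction of time spent in the interior. Let $y$ be the fraction at state $1$ minus the fraction at state $n$. Then $Z=(x,y)$ is an average of unit features. We use the utility

$$F(x,y)=-\tfrac13\big(x+\psi(\|y\|)\big),\qquad \psi(u)=\begin{cases}u^p&u\le1,\\1+p(u-1)&u>1,\end{cases} \tag{4}$$

which belongs to class $p$.

**Lemma 4.5.** If $n\ge3$ and $T\ge128$, every stationary policy satisfies

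$$\mathbb Ex+\mathbb E|y|\ge c\Big(1+\frac{T\,\mathbb Ex}{nD}\Big)^{-1/2}.$$

The proof is in Appendix A.2. Put $\varepsilon=(nD/T)^\kappa$. If $\mathbb Ex$ is below a small constant times $\varepsilon$, the lemma and (1) give $\mathbb E|y|\ge c\varepsilon^{1/p}$. Hence every stationary policy has value at most $-c\varepsilon$.

In contrast, playing *left* for half the time and then *right* has value $-O(D/T)$. This is negligible when $T\ge CnD$. Together with Proposition 4.3, this proves Theorem 3.2(a).

## 5 Bounded Memory and Noisy Environments

We now formalize the second example from Section 3.

### 5.1 An MDP with Many Rooms

Fix integers $r\ge20$ and $L\ge D$, with $D\ge15$, and let $k=240r$. A state consists of a room in $\{1,\dots,k\}$ and a flag in $\{0,1\}$. The start state is $(1,0)$. The actions are *stay* and *go*$(j)$ for each room $j$.

- With probability $1/L$, regardless of the action, the agent is *teleported* to a uniformly random room.
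- Otherwise, *go*$(j)$ takes it to room $j$ with probability $4/D$. We call this a *move*. In all other cases the room is unchanged.
- Independently, the next flag is $0$ after *go* and Bernoulli$(1/4)$ after *stay*.

Reaching a given room takes at most $D/3$ expected steps. Obtaining a given flag there takes at most five attempts on average. Each attempt costs at most two expected steps, including recovery from teleports. So the diameter is at most $D/3+10\le D$.

Let $x$ be the fraction of *go* actions. Let $y\in\mathbb R^k$ be the empirical room distribution minus the uniform distribution. The next two lemmas are proved in Appendix B.

**Lemma 5.1.** If $T\ge L$, some history-dependent policy that ignores the flags has $\|y\|_1\le2x$ and $\mathbb Ex\le2Dk/\sqrt{LT}$.

**Lemma 5.2.** Let $\eta=4^{-B/r}/48$. If $\eta L\ge1$ and $T\ge4rL$, every clocked $B$-bit controller satisfies

$$\mathbb Ex\ge cD/L\qquad\text{or}\qquad\mathbb E\|y\|_1\ge c\eta\sqrt{kL/T}.$$

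Lemma 5.2 is related to streaming lower bounds for sums of random signs [3]. A controller, however, can correct errors as it goes and then forget them. Our proof shows that a few moves affect only a few rooms, while $B$ bits cannot describe the noise in the others.

### 5.2 The Price of $B$ Bits

**Proposition 5.3.** If $r\ge20$, $S\ge480r$, $D\ge15$ and $T\ge CDr^416^{B/r}$, then clocked $B$-bit controllers have price at least

$$c\,\big(16^{-B/r}D/T\big)^\kappa .$$

*Proof.* Set $\varepsilon=(\eta^2D/T)^\kappa$ and $L=\lceil D/\varepsilon\rceil$. Since $D/T\le\eta^2$, we have $\varepsilon\le\eta$ and hence $\eta L\ge1$. Also $T/L\ge\frac12\eta\sqrt{T/D}$. For large $C$, this exceeds any prescribed constant times $k^2$.

Give state $(i,f)$ the feature $\frac14(1-4f,\ e_i-\mathbf 1/k)$, and use the utility (4). The time average of $1-4f$ has expectation between $\mathbb Ex$ and $\mathbb Ex+1/T$. By Lemma 5.2 and $\|y\|\ge\|y\|_1/\sqrt k$, every controller has

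$$-V\ge c\min\{D/L,\ (\eta^2L/T)^{p/2}\}\ge c\varepsilon.$$

By Lemma 5.1, $-V^*=O(\varepsilon k\sqrt{L/T})$, which is at most half as large. ∎

*Proof of Theorem 3.2(b)–(d).* For (b) and (c), take $r=\max\{20,\lfloor B/480\rfloor\}$, so that $B/r=O(1)$. Proposition 5.3 then matches Proposition 4.4.

For (d), take $r=\lfloor S/480\rfloor$. The assumption on $B$ gives $16^{B/r}\le(T/D)^\alpha$, so Proposition 5.3 applies. The price is at least $c(D/T)^{\kappa+\alpha/2}$, which exceeds $(D/T)^{\kappa+\alpha}$. Conversely, the vector of visit counts determines both the time and the final utility. Dynamic programming on the state and this vector gives an optimal controller. ∎

## 6 Discussion

We have determined the worst-case cost of forgetting in single-trajectory convex RL. Remembering a direction takes one bit, whereas correcting noise takes memory proportional to the number of states. In particular, for long horizons, a window of $S/\log_2S$ past states does not improve the worst-case order of the loss over a Markov policy.

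Three questions remain open. Between $S$ and $S\log T$ bits, we do not have an upper bound matching Proposition 5.3. The lower bounds for large memories need $T/D$ to exceed a polynomial in the number of rooms. Theorem 3.3 also leaves a logarithmic gap.

## A Stationary Policies

### A.1 Why Do Round Trips Help? (Lemma 4.2)

We combine the path and Cheeger arguments for Markov chains (see [9]). Replacing $f$ by $|f-f(o)|$, assume that $f\ge0$ and $f(o)=0$. Both sides of the lemma scale with $\mu$, so we use the unnormalized measure $\mu^*+\varepsilon\nu/(2D)$.

Put $n=\min\{S,D\}$. Let $\nu(s\to s')$ be the expected number of transitions from $s$ to $s'$ in the round trip. Then

$$W:=\sum_{s,s'}\nu(s\to s')(f(s')-f(s))^2\le\frac{4D}\varepsilon\mathcal E(f).$$

List the values of $f$ as $0=v_0<v_1<\cdots$, and define $\tilde f(s)=\sum_{i\ge1:\,v_i\le f(s)}(v_i-v_{i-1})^2$. This function satisfies

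$$f^2\le S\tilde f,\qquad|\tilde f(s')-\tilde f(s)|\le(f(s')-f(s))^2. \tag{5}$$

*The mass from $\mu^*$.* Fix $\bar s$, and let $\Delta f$ denote the increments of $f$ along the return leg. Since $f(\bar s)\le\sum|\Delta f|$, Cauchy–Schwarz gives $f(\bar s)^2\le D\,\mathbb E\sum(\Delta f)^2$. By (5), also $f(\bar s)^2\le S\sum(\Delta f)^2$. Averaging over $\bar s$ gives $\mathbb E_{m^*}f^2\le nW$.

*The mass from $\nu$.* Let $U$ be a set of states avoiding $o$. After each entry into $U$, the trip has at most $2D$ expected steps left. Entries and exits are equal in number, so $\nu(U)\le2D\,\nu(U\to U^c)$. Integrating over level sets, every $h\ge0$ with $h(o)=0$ satisfies

$$\sum_s\nu(s)h(s)\le2D\sum_{s,s'}\nu(s\to s')(h(s)-h(s'))_+.$$

Let $A=\sum_s\nu(s)f(s)^2$. Taking $h=\tilde f$ gives $A\le2DSW$. Taking $h=f^2$ and using $(a^2-b^2)_+\le2a|a-b|$ gives $A\le4D\sqrt{AW}$. Thus $A\le16DnW$.

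The left side of the lemma is therefore at most $nW+\varepsilon A/(2D)\le9nW\le\tau\mathcal E(f)$. ∎

### A.2 Why Is the Corridor Costly? (Lemma 4.5)

By continuity, assume that all action probabilities are positive. Record $Y_j=+1$ or $-1$ according to whether the $j$th visit to $\{1,n\}$ is at $1$ or at $n$, starting from $Y_0=1$. This is a two-state Markov chain. Let $q_+,q_-\le1/2$ be its probabilities of leaving $+1$ and $-1$, and let $q=q_++q_-$. Note that $|\sum_{j<T}Y_j|\le T(x+|y|)$.

*Rare switching causes imbalance.* We can generate $Y$ by redrawing its sign from its stationary law with probability $q$ at each step. The redraws divide the first $T$ indices into runs of lengths $\ell_0,\ell_1,\dots$. The expected number of runs is at most $1+qT$. Redrawing the first sign as well changes the sum by at most $2\ell_0$, whose mean is at most $2/q$.

A sign of mean $b$ can be generated by forcing it to equal $\operatorname{sign}(b)$ with probability $|b|$, and otherwise drawing it fairly. Condition on the runs and on the set $I$ of forced signs. The expected absolute sum is at least $\sum_{j\in I}\ell_j$, by Jensen's inequality. It is also at least $(\sum_{j\notin I}\ell_j^2/2)^{1/2}$, by symmetry and Khintchine's inequality. So it is at least $(\sum_j\ell_j^2/3)^{1/2}$. Cauchy–Schwarz and Jensen now give

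$$\mathbb Ex+\mathbb E|y|\ge\frac1{\sqrt{3(1+qT)}}-\frac2{qT}.$$

We use this when $qT\ge64$. Otherwise $q\le1/2$, and with probability at least $4^{-64}$ there is no redraw at all. In both cases,

$$\mathbb Ex+\mathbb E|y|\ge c(1+qT)^{-1/2}. \tag{6}$$

*Frequent switching takes time.* Let $u_i,d_i\le n/D$ be the probabilities of stepping right and left from $i$. Let $h(i)$ be the probability of hitting $n$ before $1$, and set $\lambda_i=h(i+1)-h(i)>0$. Then

$$\sum_i\lambda_i=1,\qquad q_+=u_1\lambda_1,\qquad u_{i+1}\lambda_{i+1}=d_{i+1}\lambda_i.$$

Let $N_i$ be the expected number of visits to $i$ before $T$. Crossings of an edge alternate in direction, so $N_{i+1}d_{i+1}\ge N_iu_i-1$. Multiplying by $\lambda_i$ and iterating gives $N_iu_i\lambda_i\ge N_1q_+-1$ for all $i<n$. Therefore

$$\frac nD\,T\,\mathbb Ex\ \ge\sum_{i=2}^{n-1}N_iu_i\ \ge(N_1q_+-1)_+\sum_{i=2}^{n-1}\frac1{\lambda_i}\ \ge(N_1q_+-1)_+(n-2)^2.$$

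It follows that $N_1q_+\le1+9T\,\mathbb Ex/(nD)$. The same bound holds for $N_nq_-$.

If $\mathbb Ex+\mathbb E|y|>1/2$, the lemma is immediate. Otherwise $N_1,N_n\ge T/4$, so $qT\le8+72T\,\mathbb Ex/(nD)$. Substitute this into (6). ∎

## B Bounded Memory

### B.1 What Can Counting Achieve? (Lemma 5.1)

Call a room *full* once it has at least $T/k$ visits, including the current step. Play *stay* in a room that is not full. In a full room, play *go* toward a room that is not full. Such a room exists except possibly at the last step, when any *go* action will do.

Each room receives at most $T/k$ *stay* steps, so $\|y\|_1\le2x$.

Until some room fills, the room process agrees with the process $\omega_t$ obtained by always staying. We have $\Pr(\omega_u=\omega_v)-1/k\le(1-1/L)^{|u-v|}$, and hence

$$\mathbb E\Big\|\sum_{u<t}(e_{\omega_u}-\mathbf 1/k)\Big\|^2\le2LT\qquad(t\le T).$$

The probability that some room is full after $t$ steps is thus at most $\min\{1,2LTk^2/(T-t)^2\}$. These probabilities sum to at most $4k\sqrt{LT}$. So the expected number of teleports into full rooms is at most $4k\sqrt{T/L}$.

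Before the first move, and between any two moves, either a room fills or a teleport lands in a full room. Each *go* action produces a move with probability at least $3/D$. Therefore $3T\,\mathbb Ex/D\le k+4k\sqrt{T/L}$, which proves the lemma. ∎

### B.2 What Do $B$ Bits Miss? (Lemma 5.2)

Divide time into $N=\lfloor T/(4rL)\rfloor$ blocks of length $4rL$, followed by a remainder. The pair $(s_t,M_t)$ is a Markov chain. Given its values at the block boundaries, the blocks and the remainder are independent, together with their internal randomness. Draw a conditionally independent copy of each, denoted by a prime. The copied trajectory has the same law as the original.

In a block, let $X\in\mathbb N^k$ be the room counts and $J$ the number of moves. We first show that

$$\mathbb EJ\le r/320\quad\Longrightarrow\quad\mathbb E\|X-X'\|_1\ge r\eta L/8. \tag{7}$$

*Step 1: the noise is spread out.* Let $i_1,i_2,\dots$ be the teleport destinations in the block, and let $G_j$ be the time from teleport $j$ to teleport $j+1$. Extend both sequences with fresh randomness. The destinations are uniform, the gaps are geometric with mean $L$, and all are independent of each other and of the block's initial pair.

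Let $\xi_i$ count the steps at which the most recent teleport within the block led to room $i$.

Call the block *typical* if two conditions hold:

- It contains more than $2r$ and at most $6r$ teleports.
- At least $r$ of $i_1,\dots,i_{2r}$ occur only once among $i_1,\dots,i_{6r}$.

The first fails with probability at most $1/r$, by Chebyshev's inequality. The second fails with probability at most $12r/k=1/20$, by Markov's inequality. So a block is typical with probability at least $9/10$.

Condition on destinations satisfying the second condition, and select the first $r$ such indices. In a typical block, $\xi_{i_j}=G_j$ for each selected $j$. Each gap falls within $\eta L$ of a prescribed value with probability at most $(2\eta L+1)/L\le3\eta$.

Call two vectors *close* if fewer than $r/2$ coordinates differ by more than $\eta L$. A union bound over subsets of the selected indices shows that, for every fixed $v$,

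$$\Pr(\text{typical, and }\xi\text{ is close to }v)\le2^r(3\eta)^{r/2}=2^{-r-B}. \tag{8}$$

*Step 2: the memory does not determine the noise.* Condition on the block's initial pair. Its final pair takes at most $K=2k\,2^B$ values. Values of probability below $1/(10K)$ have total probability at most $1/10$. Conditioning on any other value increases probabilities by a factor of at most $10K$.

Apply (8) to the copy, with $v=\xi$. Since $r\ge20$,

$$\Pr(\xi'\text{ is close to }\xi)\le\tfrac1{10}+\tfrac1{10}+10K\,2^{-r-B}\le\tfrac3{10}.$$

*Step 3: a few moves do not remove the noise.* If $X_i\ne\xi_i$, then $i$ is the initial room of the block, or the source or destination of a move. So $X$ and $\xi$ differ in at most $2J+1$ coordinates.

Under the hypothesis of (7), both $J$ and $J'$ are at most $r/32$ with probability at least $4/5$. In that case at most $r/8+2\le r/4$ coordinates are affected in the two copies together. With probability at least $1/2$, therefore, $X$ and $X'$ differ by more than $\eta L$ in at least $r/4$ coordinates. This proves (7).

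*Step 4: the errors accumulate.* The expected total number of moves is at most $4T\,\mathbb Ex/D$. Suppose that $\mathbb Ex\le D/(20480L)$. Since $N\ge T/(8rL)$, this number is at most $Nr/640$. So (7) applies to at least half of the blocks.

Given the boundary pairs, the differences $X_b-X_b'$ are independent and symmetric. Apply Khintchine's inequality in each coordinate, drop the remainder, and use Cauchy–Schwarz:

$$2T\,\mathbb E\|y\|_1\ \ge\ \mathbb E\Big\|\sum_b(X_b-X_b')\Big\|_1\ \ge\ \frac1{\sqrt{2N}}\sum_{b\le N}\mathbb E\|X_b-X_b'\|_1\ \ge\ c\eta\sqrt{kLT}.\qquad∎$$

### B.3 Maximum Entropy Exploration (Theorem 3.3)

Write $H$ for entropy and $h_2$ for binary entropy, in nats. Two distributions at total variation distance $\delta$ share a mixture component of weight $1-\delta$. The standard bounds on the entropy of a mixture [6] show that their entropies differ by at most

$$\delta\log S+h_2(\delta)\le\delta\log(eS/\delta). \tag{9}$$

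The right side is increasing and concave, so it can be averaged over random $\delta$.

*Upper bound.* Take $\phi(s,a)=e_s$, and let $\mu^*$ maximize state entropy. Use the Markov policy of Proposition 4.4 with $\varepsilon=\sqrt{SD/T}$. The estimates on means and on $Z-Z'$, there and in Lemma 4.1, hold in the $\ell_1$ norm by the same proofs. By (9), together they cost $O(\varepsilon\log(T/D))$.

The coordinates of $X_j$ lie in $[0,\ell]$. Applying (3) to one coordinate gives, for $j'\ge j$,

$$\operatorname{Cov}(X_{j,s},X_{j',s})\le2\ell(1-1/e)^{j'-j}\,\mathbb EX_{j,s}.$$

Hence $\operatorname{Var}Z'_s\le C\,\mathbb EZ'_s/N$. Bounding KL divergence by $\chi^2$ divergence,

$$H(\mathbb EZ')-\mathbb EH(Z')=\mathbb E\,\mathrm{KL}(Z'\,\|\,\mathbb EZ')\le CS/N=O(\varepsilon).$$

*Lower bound.* Use the rooms MDP with $r=\lfloor S/480\rfloor$, $\varepsilon=\sqrt{kD/T}$ and $L=\lceil D/\varepsilon\rceil$. Since $B\le S$, we have $\eta\ge c$. The assumption on $T$ ensures that Lemmas 5.1 and 5.2 apply and that $\varepsilon\le k^{-2}$. Both $D/L$ and $kL/T$ are of order $\varepsilon$.

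Put $H_0=\log k+h_2(1/4)$. Under any policy, the expected frequency of flag $1$ is at most $(1-\mathbb Ex)/4$. Subadditivity of entropy, Pinsker's inequality and the tangent to $h_2$ at $1/4$ give

$$\mathbb EH(Z)\le H_0-\tfrac12\mathbb E\|y\|_1^2-\tfrac14\mathbb Ex.$$

By Lemma 5.2, every clocked $B$-bit controller has value at most $H_0-c\varepsilon$.

The policy of Lemma 5.1 has $\mathbb Ex=O(\varepsilon\sqrt{k\varepsilon})=O(\varepsilon^{5/4})$. Replace the initial flag, and every flag following *go*, by a fresh Bernoulli$(1/4)$ flag. This changes $Z$ by at most $x+1/T$ in total variation. The flags are now i.i.d. and independent of the rooms.

By the $\chi^2$ bound in each room, the empirical conditional entropy of these flags has expectation at least $h_2(1/4)-k/T$. The room distribution is within $x$ of uniform in total variation. Two applications of (9) give

$$V^*\ge H_0-O\big(\varepsilon^{5/4}\log(1/\varepsilon)\big).$$

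For $C$ large enough, the price is therefore at least $c\varepsilon$, which is of order $\sqrt{SD/T}$. ∎
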